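# Differentiating Thinned Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit compiled from a causal graph by variable elimination yields the effect of every single-variable intervention in one backward pass. Thinning can make the circuit exponentially smaller by exploiting unknown deterministic mechanisms. We ask what then becomes of the backward pass. We show that it returns wrong derivatives, and that on the standard example for causal treewidth every subtraction-free circuit with the right derivatives has exponential size. We then determine the cost of computing the derivatives separately. For binary variables, a thinned jointree of size $S$ whose largest cluster has $K$ instantiations can be differentiated with $O(\alpha(S)K^2S)$ additions and multiplications, where $\alpha$ is the inverse Ackermann function. Without subtraction, the factor $\alpha(S)$ is necessary when $K$ is constant, and the factor $K^2$ is necessary up to a logarithm. In particular, computing all effects can take $\Omega(S^2/\log^2S)$ operations when one effect takes $O(S)$. Subtraction lowers $K^2$ to $K^{\omega-1}$, where $\omega$ is a matrix multiplication exponent. No algorithm achieves $K^{1-\varepsilon}$ unless the Strong Exponential Time Hypothesis fails.

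## 1 Introduction

An arithmetic circuit compiled from a Bayesian network supports two linear-time passes. The forward pass returns the probability of evidence, and the backward pass returns its derivative with respect to every parameter [2, 8]. On a causal graph these derivatives are interventional probabilities [19], so one backward pass evaluates all single-variable interventions.

Darwiche [9, 10] showed that far smaller circuits can exist when endogenous variables are functions of their parents, even if the functions are unknown. His method replicates mechanisms and then *thins* a jointree. Its cost is governed by the *causal treewidth*, which can stay constant while the treewidth grows. Later work formalized thinning [6] and applied it to counterfactuals [13]. These guarantees concern the value of the circuit. The discussion of estimation in [10] also appeals to its derivatives. However, a thinned circuit is only promised to be correct when the mechanism parameters are $0$ or $1$, and this promise does not determine derivatives in those parameters.

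We therefore ask: *if one causal effect costs $S$ operations after thinning, what do all of them cost?* Without thinning the answer is $O(S)$. With thinning, the method of [10] needs a new evaluation for each intervention. We determine the worst-case answer for subtraction-free circuits, the class that contains all the circuits above. Our bounds match up to a constant for bounded clusters, and up to a factor $\alpha(S)\log S$ in general.

The closest earlier work comes from two directions. Adaptive inference [11, 20] updates one factor of a graphical model in logarithmic time. Applied to each replica in turn, it would spend logarithmically many matrix-matrix products per replica. We spend $O(\alpha(S))$ matrix-vector products, using the path-product structure of [1]; see [4] for a similar use in shortest paths. In hardware testing, there is conditional evidence that all single faults of a Boolean circuit cannot be simulated in linear time [14]. Our lower bounds hold for models with small thinned jointrees, and all but one are unconditional.

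We begin by reviewing derivatives and thinning. We then show why backpropagation fails, give its replacement, and end with the matching lower bounds.

## 2 Causal Models and Their Derivatives

We use the conventions of [10]. A causal graph is a DAG over discrete variables whose roots are *exogenous* and whose other nodes are *endogenous*. Each variable $X$ with parents $\mathbf P$ has a table of parameters $\theta_{x|\mathbf p}$. Each value $x$ of an endogenous variable also has an indicator $\lambda_x$. A table is a *mechanism* if, for every $\mathbf p$, one parameter is $1$ and the rest are $0$.

**Definition 1.** The *network polynomial* of a causal graph is
$$F=\sum_{\mathbf z}\ \prod_{X}\theta_{x|\mathbf p}\prod_{X\text{ endogenous}}\lambda_x ,$$
where $\mathbf z$ ranges over instantiations of all variables and $x,\mathbf p$ are read from $\mathbf z$. An input is *valid* if the exogenous tables are distributions, the endogenous tables are mechanisms, and the indicators encode evidence $\mathbf e$. That is, $\lambda_x$ is $1$ if $x$ is compatible with $\mathbf e$ and is $0$ otherwise.

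At a valid input, $F=\Pr(\mathbf e)$. Let $\Pr_x$ be the distribution of the sub-model in which $X$ is set to $x$. Differentiating in $\theta_{x|\mathbf p}$ keeps the terms compatible with $x,\mathbf p$ and deletes the factor of $X$ from them. Hence, at valid inputs,
$$\frac{\partial F}{\partial\theta_{x|\mathbf p}}=\Pr\nolimits_x(\mathbf p,\mathbf e).\tag{1}$$
Summing over $\mathbf p$ gives the causal effect $\Pr_x(\mathbf e)$. Since $F$ is linear in each table, these derivatives also give the exact probability of $\mathbf e$ after any one mechanism is replaced by another mechanism or by a stochastic policy. They are what one needs to rank intervention targets, or to run a local search for maximum-likelihood mechanisms.

Our circuits have binary $+$ and $\times$ gates and real constants, and their size is their number of nodes. A circuit is *monotone*, or subtraction-free, if its constants are nonnegative. It receives every parameter as an input, so it has access to both $\theta_u$ and $\theta_{\bar u}=1-\theta_u$.

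**Definition 2.** A *gradient circuit* has one output for each endogenous parameter, and this output equals (1) at every valid input.

## 3 Thinned Jointrees

We describe thinning through the invariant that it maintains.

**Definition 3.** A *thinned jointree* is a tree whose nodes have one or three neighbors, labeled as follows.

- Each leaf hosts one table. An exogenous table is hosted once. The table of an endogenous variable $X$ is hosted by $r_X\ge1$ leaves, called *replicas*, one of which also holds the indicators of $X$.
- Each edge carries a set of variables, its *separator*. The *cluster* of a leaf consists of the variables of its table and contains the adjacent separator. The cluster of an internal node is the union of its adjacent separators.
- The nodes whose clusters contain $X$, linked by the edges whose separators contain $X$, form connected components called *copies* of $X$. Every copy must contain a leaf hosting the table of $X$.

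The thinning rules of [6], summarized in [13, Section 2.3], preserve the last condition: one splits a copy between two replicas, and the other trims a dead end of a copy. All jointrees in our lower bounds can be obtained by these rules.

The *weight* of a node is the number of instantiations of its cluster. We write $S$ for the total weight, $K$ for the largest weight, and $d$ for the largest cardinality of an endogenous variable.

**Evaluation.** We root the tree by subdividing an edge. Each node multiplies its incoming messages, or takes the factors it holds, and sums out the variables missing from the separator above it. The root returns a number. The work at a node is proportional to its weight, so we obtain a monotone circuit of size $O(S)$, the *thinned circuit*. The next lemma restates its correctness [6, 9] in the form we need.

**Lemma 1.** *With arbitrary tables at the leaves, the root returns the sum, over all assignments of values to copies, of the product of all leaf factors. At a valid input, every nonzero term gives the same value to all copies of each variable. These terms are exactly the nonzero terms of $F$.*

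*Proof.* Each copy is connected and is summed out at its top node. After renaming the copies apart, the first claim is the correctness of variable elimination. For the second, proceed in topological order. An exogenous variable has one copy. Each copy of an endogenous variable contains a replica, which forces its value from the already agreed values of its parents. Finally, repeating a factor equal to $1$ does not change a term. ∎

**Backpropagation.** The graph $\mathbb G_n$ of [10] has binary variables and edges $U_X\to X_i$, $U_Y\to Y_j$, $X_i\to Z_{ij}$ and $Y_j\to Z_{ij}$ for $1\le i,j\le n$. Giving each $Z_{ij}$ its own replicas of $X_i$ and $Y_j$ yields a thinned circuit $C$ with $K=8$ and $S=O(n^2)$.

Let $\Pr(U_Y=1)=0.9$, and take the mechanisms $X_1=0$, $Y_j=U_Y$ and $Z_{1j}=[X_1=Y_j]$. Observe $Z_{1j}=1$ for all $j$. If we move probability $\epsilon$ to $X_1=1$ in the table of $X_1$, then
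$$F=0.1(1-\epsilon)+0.9\,\epsilon,\qquad C=0.1(1-\epsilon)^n+0.9\,\epsilon^n .$$
For $n\ge2$, the slopes at $\epsilon=0$ are $+0.8$ and $-0.1n$. Backpropagation thus points away from a change that multiplies the likelihood by nine.

Part of the backward pass does survive. Derivatives in exogenous parameters and indicators are correct, since the proof of Lemma 1 puts no condition on them. If $\theta_{x|\mathbf p}=1$, each replica contributes $\Pr(x,\mathbf p,\mathbf e)$, so the derivative is $r_X$ times the true one. The serious loss is at parameters equal to $0$, which describe what would happen if a mechanism changed.

We consider only valid inputs because even the value of $F$ is intractable elsewhere. With uniform tables for the $X_i$ and $Y_j$, evaluating $F$ on $\mathbb G_n$ can count the independent sets of any bipartite graph, which is #P-hard [18].

## 4 Small Monotone Circuits Have Wrong Derivatives

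We next show that no other monotone compilation of $\mathbb G_n$ can be small and have the right derivatives. We need two standard tools, which will be used again later.

**Blocks.** The first tool is a tree partition in the style of [12].

**Lemma 2.** *Consider a rooted tree with at most two children per node and nonnegative node weights of total $w$. For any $\Delta>0$, it can be partitioned into at most $6w/\Delta+1$ connected blocks. Each block is either a single node, or has weight at most $\Delta$ and at most one edge leaving it downward.*

*Proof.* Going bottom-up, mark a node if its weight, plus that of the descendants reached through unmarked nodes only, exceeds $\Delta$. These sets are disjoint, so at most $w/\Delta$ nodes are marked. Now also mark all their lowest common ancestors, for a total of at most $2w/\Delta$. The blocks are the marked nodes and the at most $4w/\Delta+1$ components of unmarked nodes. Each component has weight at most $\Delta$. If two edges left it downward, it would contain the lowest common ancestor of two marked nodes. ∎

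**Parse Trees.** A *parse tree* [15] of a monotone circuit starts at an output and repeatedly takes one child of each sum and both children of each product. We discard parse trees that contain the constant $0$. As nothing cancels, the monomials of an output are exactly those formed by the leaves of its parse trees. If a gate occurs in two parse trees, we may graft its subtree from one into the other and obtain another parse tree.

**Theorem 1.** *Let $r\ge1$, and let $C$ be a monotone circuit that equals the network polynomial of $\mathbb G_n$ at all valid inputs. Suppose that at each valid input, $\partial C/\partial\theta\le r\,\partial F/\partial\theta$ for every endogenous parameter $\theta$ whose value is $1$. Then $|C|\ge2^{\Omega(n/(r\log 2r))}$. In particular, correct derivatives require size $2^{\Omega(n)}$.*

The proof is a cut-and-paste argument in the spirit of those for read-$k$ branching programs [3].

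*Proof.* Fix $U_X=U_Y=0$ with probability one, and fix the table rows for $U_X=1$ and $U_Y=1$ in any valid way. Take the evidence that all $Z_{ij}=1$, and set all parameters of $Z_{ij}=0$ to zero. The remaining inputs are the $4n$ parameters $a_V^c=\theta_{V=c|0}$, where $V$ is some $X_i$ or $Y_j$, and the parameters $z_{ij}^{cc'}=\theta_{Z_{ij}=1|c,c'}$.

Each assignment $\sigma$ to the $2n$ variables $X_i,Y_j$ defines a valid input, with $a_V^c=[c=\sigma(V)]$ and every $z_{ij}^{cc'}=1$. There $F=1$. Call a monomial *live at $\sigma$* if it is nonzero at this input. The coefficients of the live monomials sum to $1$. We establish two facts.

(a) *The $z$-variables of a monomial live at $\sigma$ are exactly the $n^2$ variables $z_{ij}^{\sigma(X_i)\sigma(Y_j)}$.* For any other $z$-variable the derivative of $F$ is zero. The derivative of $C$ is then zero too, so no live monomial contains that variable. Suppose a live monomial omitted one of the listed variables. Change the corresponding row of the mechanism of $Z_{ij}$ to output $0$. The input remains valid and $F$ becomes $0$, while the monomial keeps $C$ positive. This is a contradiction.

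(b) *Some monomial live at $\sigma$ has degree at most $2nr$ in the $a$-variables.* The average of this degree, weighted by coefficients, is $\sum_V\partial C/\partial a_V^{\sigma(V)}$. Each corresponding derivative of $F$ is $1$.

Put $L=100\log_2(2r)$ and $\epsilon=1/(rL^2)$. For each $\sigma$, choose a parse tree of a monomial given by (b). Give its $a$-leaves weight one and its other nodes weight zero. Lemma 2 with $\Delta=\epsilon n$ gives at most $13r/\epsilon$ blocks. By (a), some block has $z$-leaves for at least $\epsilon n^2/(13r)$ distinct pairs $(i,j)$. These pairs involve a set $T_\sigma$ of variables $X_i,Y_j$ with
$$|T_\sigma|\ge2\sqrt{\epsilon n^2/(13r)}\ge n/(2rL).$$
Since this block contains a $z$-leaf, it has at most $\epsilon n$ $a$-leaves and at most one downward edge. The *signature* of $\sigma$ records the gate at the top of the block, the gate just below it if there is one, and the set of $a$-variables inside it.

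Suppose $\sigma$ and $\tau$ have the same signature. In the parse tree of $\tau$, replace its block by that of $\sigma$. The new monomial has the same set of $a$-variables, so it is live at $\tau$. By (a), $\tau$ agrees with $\sigma$ on $T_\sigma$. Each signature therefore covers at most a $2^{-n/(2rL)}$ fraction of all assignments.

The number of possible sets of $a$-variables is at most $(4e/\epsilon)^{\epsilon n}$. This is at most $2^{n/(4rL)}$, because $\log_2(4erL^2)\le L/4$. Hence $|C|(|C|+1)\ge2^{n/(4rL)}$. ∎

The exponent is tight up to the factor $\log 2r$. For an integer $r\le n$, split the $Y_j$ into $r$ groups and sweep each group past a fresh replica of every $X_i$. This thinned circuit has size $O(n^22^{n/r})$ and meets the hypothesis.

Theorem 1 concerns the derivatives of the circuit itself. It leaves open that a small, separate circuit can output the true derivatives, and we build one next.

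## 5 Compiling the Gradient

An intervention on $X$ changes $r_X$ leaves simultaneously, which is why a single backward pass misses it. Between those leaves, however, messages pass through linear maps that do not depend on the intervention. We share these maps using the following result.

**Path Products** [1, Section 3]. Let each of the $h$ nodes of a tree hold an element of a semigroup. With $O(h)$ semigroup operations, one can store the products along $O(h)$ paths so that every path is a concatenation of $O(\alpha(h))$ stored paths. The construction does not depend on the elements.

Fix $\omega\in[2,3]$ such that $K\times K$ matrices can be multiplied by circuits of size $O(K^\omega)$. One may take $\omega=2.38$ [7], and a recent preprint [17] allows any $\omega>9/4$.

**Theorem 2.** *Every thinned jointree yields a monotone gradient circuit of size $O(d\,\alpha(S)K^2S)$, and a general gradient circuit of size $O(d\,\alpha(S)K^{\omega-1}S)$.*

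*Proof.* Introduce a new input $\delta_{x|\mathbf p}$ for each endogenous parameter. For each endogenous $X$ and value $x$, define a *query* that changes the replicas of $X$ and nothing else. One replica receives the table $(x',\mathbf p)\mapsto[x'=x]\,\delta_{x|\mathbf p}$. The others receive $(x',\mathbf p)\mapsto[x'=x]$. By Lemma 1 applied to the sub-model, the root then returns
$$\sum_{\mathbf p}\delta_{x|\mathbf p}\Pr\nolimits_x(\mathbf p,\mathbf e).$$
It suffices to build a circuit for the sum of all query values. Backpropagation in the inputs $\delta$ then outputs (1). This step increases the size by a constant factor and preserves monotonicity. In total, the queries change at most $d\sum_Xr_X\le dS$ leaves.

*Shared computation.* Evaluate the unchanged tree, and call its messages the *base* messages. Apply Lemma 2 with $\Delta=K$. The blocks form a tree with $h=O(S/K)$ nodes, and each block can be evaluated from its incoming messages with $O(K)$ gates.

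Let $\beta$ be a block with parent $\gamma$. With all other inputs of $\gamma$ at their base values, the message of $\gamma$ is a linear function of the message of $\beta$. Let $M_\beta$ be its matrix, padded with zeros to size $K\times K$. Evaluating $\gamma$ on basis vectors gives $M_\beta$ with $O(K^2)$ gates. We apply the path-product construction to these matrices. The cost so far is $O(hK^\omega)=O(SK^{\omega-1})$.

*One query.* Call a block *active* if it contains a changed leaf, is the lowest common ancestor of two such blocks, or is the root. There are at most $2r_X$ active blocks. We evaluate them bottom-up, with $O(K)$ gates each.

Consider a child $\beta$ of an active block. If no changed leaf lies at or below $\beta$, then $\beta$ sends its base message. Otherwise there is a unique highest active block $\beta'$ at or below $\beta$. On the path above $\beta'$, up to and including $\beta$, every other input has its base value. The message of $\beta$ is therefore the message of $\beta'$ multiplied by a path product. We compute it by applying $O(\alpha(S))$ stored matrices in turn.

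*All queries.* Active blocks cost $O(dSK)$ in total, and there are $O(d\,\alpha(S)S)$ matrix-vector products. Schoolbook multiplication throughout gives the monotone bound.

For the general bound, group these products by stored path. If a stored matrix is applied to $m$ vectors, use $\lceil m/K\rceil$ square matrix products. A group reads messages of one block and produces messages of a proper ancestor, so grouping creates no cycle. The number of square products is $O(h+d\,\alpha(S)S/K)$, which gives the claimed size. ∎

With subtraction, the result can be packaged as a single circuit on which ordinary backpropagation works.

**Corollary 1.** *There is a circuit of size $O(d\,\alpha(S)K^{\omega-1}S)$ whose value and first derivatives equal those of $F$ at every valid input.*

*Proof.* Let $C$ be the thinned circuit and $D_\theta$ the outputs of the gradient circuit. The polynomial $\eta(\theta)=\theta(\theta-1)(2\theta-1)$ has value $0$ and derivative $1$ at both $0$ and $1$. Take $C+\sum_\theta\eta(\theta)\,(D_\theta-\partial C/\partial\theta)$, summing over endogenous parameters. ∎

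On $\mathbb G_n$ this circuit has size $O(n^2\alpha(n))$. By Theorem 1, a monotone circuit with the same property has size $2^{\Omega(n)}$.

## 6 The Price of Differentiation

We now show that the overheads in the monotone bound of Theorem 2 are necessary. All variables in this section are binary. Each model has an outcome $Y$ and $N$ *treatments*. Every treatment has the exogenous variable $U_0$ as its only parent and has the constant mechanism $0$. The *effect* of a treatment $X$ is $\Pr_{X=1}(Y=1)$.

Our bounds apply to circuits that compute just these $N$ effects from the exogenous distributions, even when the mechanisms are known. They therefore apply to gradient circuits. Indeed, with evidence $Y=1$ and with $U_0=0$ certain, each effect is one of the outputs (1).

**Programs.** We describe models by straight-line programs. Each assignment creates a new endogenous variable whose parents are the variables on its right side. A constant assignment has the parent $U_0$. The outcome is the last variable assigned to $Y$.

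To obtain a thinned jointree, hang the tables from a path in program order. Insert each exogenous table just before its first use, and a fresh replica of a treatment just before each of its uses. Keep each copy in the separators from the leaf that creates it to the last leaf that uses it. This satisfies Definition 3.

**Rare Events.** The following standard observation prevents a monotone circuit from profiting from the normalization of exogenous distributions. Write $\mathrm{low}(g)$ for the nonzero homogeneous part of least degree of a polynomial $g\ne0$.

**Lemma 3.** *Suppose a monotone circuit with inputs $q_i$ and $1-q_i$ computes nonzero polynomials $g_j$. Then the polynomials $\mathrm{low}(g_j)$ have a monotone circuit, of no greater size, whose inputs are the $q_i$ and whose gates are all homogeneous.*

*Proof.* Remove gates that compute zero, and replace each input $1-q_i$ by $1$. Inductively, $\mathrm{low}$ of each gate has nonnegative coefficients. For a product, $\mathrm{low}(gh)=\mathrm{low}(g)\,\mathrm{low}(h)$. For a sum there is no cancellation, so $\mathrm{low}(g+h)$ is $\mathrm{low}(g)$, $\mathrm{low}(h)$ or their sum, according to their degrees. ∎

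**Bounded Clusters.** Chazelle and Rosenberg [5] proved that, for infinitely many $N$, there are $N$ intervals of $\{1,\dots,N\}$ that take $\Omega(N\alpha(N))$ binary unions to build from singletons. This is their bound for the semigroup $(\{0,1\},\vee)$; see also [16, Section 4.1].

**Theorem 3.** *For infinitely many $N$ there is a model with $N$ treatments whose effects require monotone circuits of size $\Omega(N\alpha(N))$. It has a thinned jointree with $S=O(N)$, $K\le32$, and at most two replicas of each mechanism.*

*Proof.* Take such intervals $I_1,\dots,I_N$, treatments $X_1,\dots,X_N$, and exogenous variables $U_i$ with $\Pr(U_i=1)=q_i$. Set $W\leftarrow0$ and $Y\leftarrow0$. For $i=1,\dots,N$, run the following steps.

1. For each $I_j$ that starts at $i$, set $W\leftarrow W\oplus X_j$.
2. Set $Y\leftarrow Y\vee(W\wedge U_i)$.
3. For each $I_j$ that ends at $i$, set $W\leftarrow W\oplus X_j$.

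The program has $O(N)$ assignments. A cluster contains at most $U_0$, the current $W$ and $Y$, one of $X_j$ or $U_i$, and the variable being created.

Under the intervention $X_j=1$, the outcome is $\bigvee_{i\in I_j}U_i$. The effect is $1-\prod_{i\in I_j}(1-q_i)$, whose lowest part is $\sum_{i\in I_j}q_i$. In the circuit from Lemma 3, each gate of degree one is an input, a sum of two such gates, or a positive multiple of one. Taking supports, its additions build all the intervals by unions. ∎

**Growing Clusters.** The next construction makes every treatment evaluate a dense bilinear form, although no cluster ever holds both arguments of that form.

**Theorem 4.** *For all $k,\ell\ge1$ there is a model with $N=2^\ell$ treatments whose effects require monotone circuits of size at least $N4^k$. It has a thinned jointree with $K\le2^{k+6}$ and $S=O((k+\ell)(N+4^k))$.*

*Proof.* Index the treatments $X_b$ by $b\in\{0,1\}^\ell$. The subroutine $\mathrm{Bit}(i)$ sets $B\leftarrow0$ and then $B\leftarrow B\vee(b_i\wedge X_b)$ for every $b$. Under the intervention $X_b=1$, it ends with $B=b_i$.

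The main program has a $k$-bit register $\mathbf R$, initially filled with uniform exogenous bits. For $i\le\ell$, $j\in\{0,1\}$ and $a\in\{0,1\}^k$, it has exogenous coins $U_{ija}$, $U'_a$ and $U''_{ija}$. These equal $1$ with probabilities $p_{ija}$, $c_a$ and $q_{ija}$, respectively. Set $Y\leftarrow1$ and $W\leftarrow0$, and run the following steps.

1. For each $i$, call $\mathrm{Bit}(i)$ and then, for each $j$ and $a$, set $Y\leftarrow Y\wedge\big([(B,\mathbf R)\ne(j,a)]\vee U_{ija}\big)$.
2. For each $a$, set $W\leftarrow W\vee U'_a$ and then, one bit at a time, set $R_h\leftarrow R_h\oplus(a_h\wedge U'_a)$ for $h=1,\dots,k$.
3. Repeat step 1 with $U''$ in place of $U$. Finally set $Y\leftarrow Y\wedge W$.

*The jointree.* Give each of the $2\ell$ subroutine calls its own path, attached to the main path by the separator $\{U_0,B\}$. These side paths have $O(\ell N)$ nodes in total, with at most four variables per cluster. The main path has $O((k+\ell)2^k)$ nodes. Its clusters contain at most $U_0$, the current $\mathbf R,Y,W,B$, one coin, and the variable being created. This gives the bounds on $K$ and $S$.

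*The effects.* Intervene on $X_b$, and let $s$ and $t$ be the initial and final contents of $\mathbf R$. Then $s\oplus t$ is the XOR of all $a$ with $U'_a=1$. The outcome is $1$ exactly when some $U'_a=1$ and $U_{ib_is}=U''_{ib_it}=1$ for all $i$. The lowest part of the effect comes from having exactly one $U'_a=1$. It equals
$$g_b=2^{-k}\sum_{s,t}\mu(b,s,t),\qquad \mu(b,s,t)=c_{s\oplus t}\prod_{i=1}^\ell p_{ib_is}\,q_{ib_it}.$$
By Lemma 3, it suffices to bound monotone circuits for the polynomials $g_b$. For each of the $N4^k$ triples $(b,s,t)$, choose a parse tree of $\mu(b,s,t)$ at output $b$. We will find a gate in each chosen tree that occurs in no other.

*Scopes.* Group the inputs into $2\ell+1$ *slots* named $c,p_1,\dots,p_\ell,q_1,\dots,q_\ell$. Every output monomial takes exactly one variable from each slot. The *scope* of a gate in a parse tree is the set of slots below it. By grafting, a gate has the same scope wherever it occurs.

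Say that a set of slots

- *reveals $b$* if it contains $p_i$ or $q_i$ for every $i$;
- *reveals $s$* if it contains some $p_i$, or contains $c$ and some $q_i$;
- *reveals $t$* if it contains some $q_i$, or contains $c$ and some $p_i$.

In each case, the variables of $\mu(b,s,t)$ in those slots determine the revealed value. Say that a gate *pins* $b$, $s$ or $t$ if all chosen trees containing the gate agree on that value.

Suppose a gate with scope $A$ occurs in the trees for $(b,s,t)$ and $(b',s',t')$. Graft its subtree from the first into the second. The resulting monomial has the form $\mu(b',s'',t'')$. It agrees with $\mu(b,s,t)$ on $A$ and with $\mu(b',s',t')$ outside $A$. Hence the gate pins $b$ if $A$ reveals $b$. It pins $s$ if both $A$ and its complement reveal $s$, since then $s=s''=s'$. The same holds for $t$.

*A gate that pins everything.* Call a scope *full* if it reveals $b$, $s$ and $t$. The root of a chosen tree has full scope, so we may take a lowest gate $v$ in the tree with full scope $A$. A single slot is not full, and a sum has the scope of its child. Thus $v$ is a product of gates $v_1,v_2$ whose scopes $A_1,A_2$ are not full. Every parse tree containing $v$ also contains $v_1$ and $v_2$, so $v$ pins whatever they pin.

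The gate $v$ pins $b$ because $A$ reveals $b$. We claim that it also pins $s$. If $A$ contains no $p_i$, then its complement reveals $s$ and we are done. Otherwise we may assume that $A_1$ contains some $p_i$, so $A_1$ reveals $s$. If the complement of $A_1$ did not reveal $s$, then $A_1$ would contain every $p_i$, together with either $c$ or every $q_i$. It would then be full, a contradiction. Hence $v_1$ pins $s$, and so does $v$.

By symmetry $v$ pins $t$. It therefore occurs in only one chosen tree, and the circuit has at least $N4^k$ gates. ∎

In this family $k+\ell=O(\log S)$, so the lower bound is
$$\Omega\!\left(\frac{S\cdot\min(N,K^2)}{\log S}\right).$$
Evaluating the thinned circuit once per treatment costs $O(NS)$, and Theorem 2 costs $O(\alpha(S)K^2S)$. The better of the two is thus within a factor $O(\alpha(S)\log S)$ of the lower bound for every choice of $k$ and $\ell$. Taking $\ell=2k$ gives the bound $\Omega(S^2/\log^2S)$. On that family, the general circuit of Theorem 2 is polynomially smaller than every monotone one.

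**Arbitrary Algorithms.** Subtraction has its limits as well. Given two lists of $N$ vectors in $\{0,1\}^\ell$, the orthogonal vectors problem asks whether some pair, one from each list, has disjoint supports. The Strong Exponential Time Hypothesis (SETH) rules out solving it in time $N^{2-\varepsilon}\mathrm{poly}(\ell)$ for any $\varepsilon>0$ [21].

**Theorem 5.** *Assume SETH and let $0<\varepsilon<1$. No algorithm, given a model and a thinned jointree for it, decides in time $O(S^{2-\varepsilon})$ whether some treatment has a nonzero effect. Since $K\le S$, none does so in time $O(K^{1-\varepsilon}S)$.*

*Proof.* Repeat vectors so that $N=2^k$. Index the first list as $a^{(s)}$ for $s\in\{0,1\}^k$, and create a treatment $X_b$ for each entry $b$ of the second list. Let $\mathbf R$ consist of $k$ uniform exogenous bits, and set $Y\leftarrow1$. For each $i\le\ell$, call $\mathrm{Bit}(i)$ and set $Y\leftarrow Y\wedge\neg(B\wedge a_i^{(\mathbf R)})$. With side paths as before, $S=O(\ell N)$. The effect of $X_b$ is the fraction of vectors in the first list that are orthogonal to $b$. ∎

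## 7 Conclusion

Thinning preserves the value of a circuit but gives up the ability to obtain all single-variable effects for the price of one. For bounded clusters the loss is tiny: a separate circuit recovers the full gradient with an inverse Ackermann overhead, which monotone circuits cannot avoid. As clusters grow, the worst-case monotone overhead grows like $K^2$, until it reaches the cost of evaluating each intervention separately. For unrestricted algorithms we have placed the exponent of $K$ between $1$, assuming SETH, and $\omega-1$. Closing this gap remains open, as does the question of whether subtraction can remove the factor $\alpha(S)$.
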